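\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\Large Lower bounds on the cost of high-accuracy information matrix approximations for binary responses with random block effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a generalized linear mixed model with binary responses in blocks of size $m$, the Fisher information matrix is a sum over $2^m$ outcomes. We ask whether this cost can be avoided by a method that delivers any requested number, $L$, of correct binary digits. For the probit and complementary log-log links with a single normal random intercept, we show that: (i) the problem is \#P-hard, although each value of the likelihood can be found in polynomial time; (ii) under the exponential time hypothesis, there is $c>0$ such that no algorithm runs in time $O(2^{cm+L^c})$, so that complete enumeration is optimal up to the constant in the exponent. Both results hold when the linear predictors and the variance are confined to arbitrarily short fixed intervals, and both extend to the exact comparison of two designs under the $D$-criterion. The logit link behaves differently. For bounded parameters and any fixed number of normal random effects, including random slopes, we give an algorithm that is polynomial in $m$ and $L$. For the two hard models with bounded parameters, the same algorithm takes time $\exp\{O(L^{1/2}+\log^2m)\}$, so the exponential cost arises only at high accuracy.
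\end{abstract}

\section{Introduction}

Optimal design for a generalized linear mixed model requires repeated evaluation of the Fisher information matrix. With binary responses, the direct method is to integrate out the random effects for each of the $2^m$ possible outcomes in a block and add the contributions. Waite \& Woods (2015) called this na\"ive outcome-enumeration and used it as their benchmark. For the logistic random intercept model they developed two cheaper approximations, one retaining only the outcomes that matter under strong dependence and the other using Kriging. They also assessed approximations based on marginal models (Breslow \& Clayton, 1993; Woods \& van de Ven, 2011). Other link functions and richer random effects were left for future work. Later methods for general models sample the outcomes (Riviere et al., 2016; Ueckert \& Mentr\'e, 2017).

We study how far such approximations can be improved. The ideal method would match enumeration in giving each further correct digit at modest cost, while taking time polynomial in $m$. Whether it exists depends on the link. For the logit link we construct one, for bounded parameters and any fixed number of random effects. For the probit and complementary log-log links there is none, even with a single random intercept, unless all problems in \#P can be solved in polynomial time. Under the exponential time hypothesis, enumeration is optimal for these two links up to the constant in the exponent.

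The closest lower bounds known to us concern other sums of easily computed terms. Krause \& Guestrin (2009) proved that value-of-information criteria are \#P-hard to evaluate in na\"ive Bayes models, and Bhattacharyya et al.\ (2023) proved the same for the total variation distance between product distributions. In those problems the probability tables can be chosen freely to encode a combinatorial question. Here the link and the normal mixing distribution are fixed, each unit supplies one number from a short interval, and the quantity sought is an analytic function of those numbers. We know of no earlier hardness result for the Fisher information of these models.

Section~3 gives the lower bounds and Section~4 the upper bounds. Proofs are in the appendices.

\section{Preliminaries}

\subsection{Binary responses with random block effects}

Consider a block $\zeta=(x_1,\ldots,x_m)$ with fixed linear predictors $\eta_j=f^\T(x_j)\beta$. In the random intercept model the block has an effect $u=\sigma U$, with $U\sim N(0,1)$. Given $u$, the outcome $Y=(y_1,\ldots,y_m)\in\{0,1\}^m$ has probability
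\[
p_Y(u)=\prod_{j=1}^m h(\eta_j+u)^{y_j}\{1-h(\eta_j+u)\}^{1-y_j}.
\]
The inverse link $h(t)$ is $e^t/(1+e^t)$ for the logit, $\Phi(t)$ for the probit, and $1-\exp(-e^t)$ for the complementary log-log model. Here $\Phi$ and $\phi$ are the standard normal distribution and density functions.

With $r$ random effects, $\eta_j+u$ is replaced by $\eta_j+z_j^\T U$, where $U\sim N(0,I_r)$. The covariance matrix of the random effects is absorbed into the vectors $z_j$.

\subsection{Information matrix}

Let $P_Y$ be the marginal probability of $Y$. As in Waite \& Woods (2015), the variance components are treated as known. The information for $\beta$ from a block with model matrix $F$ is $M_\beta(\zeta)=F^\T\cQ F$, where
\begin{equation}\label{eq:Q}
\cQ=\sum_{Y\in\{0,1\}^m}\frac1{P_Y}\left(\frac{\partial P_Y}{\partial\eta}\right)\left(\frac{\partial P_Y}{\partial\eta}\right)^\T .
\end{equation}
A design $\xi$ with support blocks $\zeta_k$ and weights $w_k$ has $M_\beta(\xi)=\sum_kw_kM_\beta(\zeta_k)$, and its $D$-criterion is $|M_\beta(\xi)|$.

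For the random intercept model, the entry of $M_\beta(\zeta)$ corresponding to a fixed intercept is
\begin{equation}\label{eq:I}
I(\sigma)=1_m^\T\cQ1_m=\sum_Y\frac{\{E\,p_Y'(\sigma U)\}^2}{E\,p_Y(\sigma U)} .
\end{equation}

\subsection{Computational cost}

\begin{assumption}
The $\eta_j$ lie in $\cH$ and $\sigma^2$ lies in $\cV$, where $\cH\subset\mathbb R$ and $\cV\subset(0,\infty)$ are fixed compact intervals of positive length. With $r$ random effects, $r$ is fixed and the $z_j$ lie in a fixed bounded set.
\end{assumption}

This assumption is in force throughout. Positive constants $c$ and $C$ may depend on the link and on these fixed quantities, and may change from line to line. We write $\poly(\cdot)$ for a quantity bounded by a fixed polynomial in its arguments.

\begin{definition}
An instance of the \emph{evaluation problem} consists of an integer $L\geq1$ and rational values of $\eta_1,\ldots,\eta_m$ and $\sigma^2$, or of the $\eta_j$ and $z_j$, each written with at most $L$ bits. The task is to find every entry of $\cQ$ with error at most $2^{-L}$. Time is counted in bit operations, and polynomial time means $\poly(m,L)$.
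\end{definition}

Each term of \eqref{eq:Q} can be found in polynomial time. Indeed, $P_Y\geq C^{-m}$, and the integrands have Gaussian tails and are analytic in a strip, so piecewise Taylor expansion converges geometrically. Enumeration therefore takes time $2^m\poly(m,L)$.

A problem is \#P-hard if a subroutine for it allows every counting problem in the class \#P to be solved in polynomial time. We use two results on independent sets, that is, sets of vertices of a graph that contain no edge. First, counting them is \#P-hard (Valiant, 1979; Provan \& Ball, 1983). The second result assumes the \emph{exponential time hypothesis}, that for some $c_0>0$ no algorithm decides 3-satisfiability with $n$ variables in time $O(2^{c_0n})$. Then, for some $c_1>0$, no algorithm finds the size of a largest independent set in a graph with $\nu$ vertices and edge set $\cE$ in time $O\{2^{c_1(\nu+|\cE|)}\}$ (Impagliazzo et al., 2001). All algorithms here are deterministic.

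\section{Lower bounds for the probit and complementary log-log random intercept models}

\subsection{Evaluation of the information matrix}

\begin{theorem}[Cost of evaluation]\label{thm:hard}
Consider the probit or complementary log-log random intercept model, with any intervals $\cH$ and $\cV$ as in Assumption 1. Then:

(i) the evaluation problem is \#P-hard;

(ii) under the exponential time hypothesis, there is $c>0$ such that no algorithm solves it in time $O(2^{cm+L^c})$.

Both statements hold even if only the single number $I(\sigma)$ is required.
\end{theorem}

Part (ii) rules out time $2^{o(m)}\poly(L)$. It does not restrict the type of method. It applies to sums over selected outcomes, to corrections of marginal approximations, and to interpolators whose training is included in the cost. Since $\cH$ may be short and $\cV$ may lie far from zero, it covers blocks with nearly equal linear predictors and strong dependence.

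\subsection{Construction of hard instances}

The proof has three steps. In the following propositions the link is probit or complementary log-log. We suppose that a subroutine returns $I(\sigma)$ for any instance with block size $m$, and charge $m+L$ operations for each call.

The first step moves from the interval $\cV$ to $\sigma=0$. It rests on showing that, for complex $\sigma$, none of the $2^m$ likelihoods vanishes in a sector whose angle does not depend on $m$.

\begin{proposition}\label{prop:zero}
Given the subroutine, the derivative $I^{(k)}(0)$ at any $\eta\in\cH^m$ with $L$-bit rational entries can be found with error $2^{-L}$ in time $\poly(m,k,L)$.
\end{proposition}

The second step changes the model. For numbers $B_j$ and $c_j$, and a subset $S$ of the $m$ units, define
\begin{equation}\label{eq:aux}
\tilde p_S(u)=\prod_{j\in S}B_je^{c_ju}\prod_{j\notin S}(1-B_je^{c_ju}),\qquad
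\tilde I(\sigma)=\sum_S\frac{\{E\,\tilde p_S'(\sigma U)\}^2}{E\,\tilde p_S(\sigma U)} .
\end{equation}
Formally, this is a binary model with log link and random slopes $c_j$, although we do not require the $\tilde p_S$ to be probabilities. It has two free parameters per unit, whereas the original model has one. The extra freedom comes from complex values of $\eta_j$. There $h$ takes the same value many times with different derivatives, so that value and slope can be chosen almost independently. This is impossible for the logit link, because $h'=h(1-h)$.

\begin{proposition}\label{prop:aux}
Given the subroutine and integers $B_j\geq2$ and $c_j\geq1$, the rational number $\tilde I^{(k)}(0)$ can be found exactly in time $\poly(m,k,\max_jc_j,\max_j\log B_j)$.
\end{proposition}

The last step encodes a graph in the slopes, using one unit for each vertex, one for each edge, and one more.

\begin{proposition}\label{prop:graph}
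Consider a graph with $\nu\geq2$ vertices and edge set $\cE$. Given the subroutine for block size $m=\nu+|\cE|+1$, the number of independent sets of each size can be found in time $\poly(m)$.
\end{proposition}

Propositions 1--3 and Theorem~\ref{thm:hard} are proved in Appendix~2. Several of the tools are familiar. Interpolation in counting reductions goes back to Valiant (1979), and extrapolation from small perturbations was used by Bouland et al.\ (2019). Zero-free regions are central to Barvinok (2016), and the loss of digits in continuation along a chain of discs is analysed by Trefethen (2020). Integers with distinct pairwise sums are a standard way to encode graphs, used for symmetric polynomials by Curticapean et al.\ (2022).

\subsection{Comparison of designs}

A search algorithm might need only to rank designs. Exact ranking is also hard, even with one factor.

\begin{theorem}[Cost of comparison]\label{thm:compare}
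In either model of Theorem~\ref{thm:hard}, let $f(x)=(1,x)^\T$, $\beta=(0,1)^\T$ and $x\in\cH$. Suppose we are given $\sigma^2\in\cV$ and designs $\xi_1,\xi_2$, each with at most two support blocks of size $m$, all numbers being rational with at most $L$ bits. Deciding whether $|M_\beta(\xi_1)|>|M_\beta(\xi_2)|$ is \#P-hard. Under the exponential time hypothesis, there is $c>0$ such that it cannot be done in time $O(2^{cm+L^c})$.
\end{theorem}

\section{Approximations that avoid outcome-enumeration}

For the logistic random intercept model, the block total is sufficient for $u$. Sums over outcomes with a given total can be found by recursions that are well known from the Rasch model (Andersen, 1972). With a random slope, however, the sufficient statistic $\sum_jy_jz_j$ typically takes $2^m$ distinct values. Enumeration can still be avoided.

\begin{theorem}[Upper bounds]\label{thm:upper}
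Under Assumption 1, the evaluation problem can be solved:

(i) in time $\poly(m,L)$, for the logit link with any fixed number of normal random effects;

(ii) in time $\exp\{C(L^{1/2}+\log^2m)\}$, for the probit and complementary log-log random intercept models.
\end{theorem}

The algorithm is given in Appendix~1. It groups outcomes with similar conditional likelihoods, replaces the summand in \eqref{eq:Q} by a polynomial within each group, and sums the polynomial by recursion over units. Grouping followed by local expansion is the principle of the fast Gauss transform (Greengard \& Strain, 1991).

In terms of the error $\epsilon=2^{-L}$, the cost in (ii) is $m^{O(\log m)}\epsilon^{-o(1)}$, whereas simple Monte Carlo needs of order $\epsilon^{-2}$ samples. The cost is $2^{o(m)}$ whenever $L=o(m^2)$. By Theorem~\ref{thm:hard}(ii), under the exponential time hypothesis the power $1/2$ cannot be replaced by an arbitrarily small one.

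\section{Discussion}

Among the three standard links, the logit is the only one whose information matrix can be evaluated to arbitrary accuracy in polynomial time, unless all of \#P is tractable. The two extensions raised by Waite \& Woods (2015) therefore differ in this respect. Adding a fixed number of random slopes to the logistic model preserves tractability, while changing the link can destroy it.

The lower bounds concern worst cases and many digits. They do not preclude good approximations at ordinary accuracy, nor the fast construction of nearly optimal designs. Likewise, Theorem~\ref{thm:upper} describes rates of growth, and we make no claim that its algorithm is faster for small blocks.

Three questions remain open: whether the base $2$ in the cost of enumeration can be reduced; whether $L^{1/2}$ is the right power in Theorem~\ref{thm:upper}(ii); and whether Theorem~\ref{thm:hard} holds when $\cV$ is a single point.

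\appendix

\section*{Appendix 1: An algorithm for summing over groups of outcomes}

We prove Theorem~\ref{thm:upper}. Let $v\in\mathbb R^r$ be the value of $U$ and put $t_j(v)=\eta_j+z_j^\T v$, with $r=1$ and $z_j=\sigma$ in part (ii). Let $\pi_Y(v)$ be the conditional probability of $Y$, and let $\phi$ denote the density of $U$.

By polarization it suffices to compute $a^\T\cQ a$ when $a$ has one or two entries equal to $1$ and the rest zero. Call the corresponding units marked. The score $s_Y(v)=a^\T\partial\log\pi_Y(v)/\partial\eta$ depends on $Y$ only through the marked responses, and $|s_Y(v)|\leq Ce^{C|v|}$. We have
\[
a^\T\cQ a=\sum_YN_Y^2/P_Y,\qquad N_Y=\int s_Y\pi_Y\phi,\qquad P_Y=\int\pi_Y\phi .
\]

\emph{Step 1: truncation.} Split $N_Y=N'+N''$ and $P_Y=P'+P''$ into integrals over the cube $[-R,R]^r$ and over its complement. With $g=N'/P'$, so that $|g|\leq Ce^{CR}$, the Cauchy--Schwarz inequality gives
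\[
2gN''-g^2P''\leq\frac{N_Y^2}{P_Y}-\frac{N'^2}{P'}\leq\frac{N''^2}{P''}\leq\int_{v\notin[-R,R]^r}s_Y^2\pi_Y\phi .
\]
Since $\sum_Y\pi_Y=1$, the total error from restricting to the cube is $O(e^{CR-R^2/4})$. This is below $2^{-L-2}$ for a suitable integer $R=O(L^{1/2})$. From now on, all integrals are over the cube.

\emph{Step 2: separation of variables.} Let $\lambda=\log\{h/(1-h)\}$. On the cube we write
\[
\lambda\{t_j(v)\}=\sum_lb_{jl}g_l(v),\qquad|b_{jl}|\leq1,\quad|g_l|\leq H_l,
\]
and give each index $l$ an integer weight $e_l\geq1$. For the logit link $\lambda(t)=t$, so there are $r+1$ terms, with $H_l=CR$ and $e_l=1$.

For the probit link put $\lambda_0=\lambda$, and for the complementary log-log link put $\lambda_0(t)=\lambda(t)-e^t=\log h(t)$. In both cases $\lambda_0$ is analytic and $O(1+|t|^2)$ in some strip $|\mathrm{Im}\,t|\leq8\delta$. For the probit this follows from the usual expansion of the normal tail, given in \eqref{eq:mills} below.

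Partition $\cH$ into finitely many intervals of length at most $2\delta$, and expand $\lambda_0(\eta_j+\sigma v)$ in $\eta_j$ about the centre of its interval. For each interval, with centre $t_0$, and each $e\geq1$, this gives a term with $e_l=e$ and $H_l=CR^28^{-e}$. Its coefficient $b_{jl}$ is $\{(\eta_j-t_0)/\delta\}^{e-1}$ if $\eta_j$ is in that interval, and zero otherwise. For the complementary log-log link, $e^{\eta_j}e^{\sigma v}$ is one further term, with $e_l=1$ and $H_l=Ce^{CR}$. In every case, the number of indices of any given weight is at most a constant $\kappa$.

\emph{Step 3: grouping.} Put $\Delta_l=4^{-e_l-1}/(\kappa mH_l)$. Choose a multiple $\bar b_{jl}$ of $\Delta_l$ within $\Delta_l$ of $b_{jl}$, taking $\bar b_{jl}=0$ if $\Delta_l\geq1$. Place two outcomes in the same group if they have the same marked responses and the same value of $\sum_jy_j\bar b_{jl}$ for every $l$.

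An index with $\Delta_l<1$ gives at most $Cm/\Delta_l$ values. So there are $\poly(m,L)$ groups in part (i). In part (ii) only $O\{1+\log(mR)\}$ indices have $\Delta_l<1$, and the number of groups is $\exp\{O(R+\log^2m)\}$.

\emph{Step 4: expansion.} Put $d_l(Y)=\sum_jy_j(b_{jl}-\bar b_{jl})$. Then
\[
\pi_Y(v)=\bar\pi(v)\exp\Big\{\sum_ld_l(Y)g_l(v)\Big\},\qquad\sum_l2^{e_l}|d_l(Y)g_l(v)|\leq\frac14,
\]
where $\bar\pi>0$ depends only on the group. Replace each $d_l$ by $x^{e_l}d_l$. For complex $|x|\leq2$, the exponential stays within $0.3$ of $1$. Hence $N_Y^2/P_Y$ becomes an analytic function of $x$ on this disc, bounded by $Ce^{CR}P_Y$.

At $x=1$, the Taylor polynomial of degree $K$ of this function has error at most $C2^{-K}e^{CR}P_Y$. These errors sum to less than $2^{-L-2}$ for a suitable $K=O(L)$. The approximation is a linear combination of the monomials $\prod_ld_l(Y)^{n_l}$ with $\sum_le_ln_l\leq K$, and its coefficients depend only on the group. There are at most $(K+1)^{r+1}$ such monomials in part (i). In part (ii) there are at most
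\[
e^{\sqrt K}\prod_{k\geq1}\big(1-e^{-k/\sqrt K}\big)^{-\kappa}=\exp\{O(K^{1/2})\}.
\]

\emph{Step 5: summation.} The sum of each monomial over each group is found by adding one unit at a time. Choosing $y_j=1$ shifts the group label and adds a constant to each $d_l$, so the binomial theorem updates the table of sums. The coefficients of the monomials are found from the integrals of $\bar\pi\phi\prod_lg_l^{n_l}$ and $s_Y\bar\pi\phi\prod_lg_l^{n_l}$, by multiplying and dividing truncated power series. The only divisor is $\int\bar\pi\phi$, which is at least $C^{-m}$ for a non-empty group.

Let $T=\poly(m,L)$ in part (i) and $T=\poly(m,L)e^{CR}$ in part (ii). All numbers involved are bounded by $2^T$, and the integrands are analytic and bounded by $2^T$ in a complex neighbourhood of the cube of fixed width. Thus $\poly(T)$ working digits suffice, and each integral is found in time $\poly(T)$ by piecewise Taylor expansion. The total time is polynomial in $T$, the number of groups and the number of monomials. This proves Theorem~\ref{thm:upper}.\qed

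\section*{Appendix 2: Proofs of the lower bounds}

Elementary functions and $\Phi$ can be evaluated to $L$ digits at a complex point $z$ in time $\poly(|z|,L)$, using their power series. Where an irrational argument is passed to a subroutine, a rational approximation is understood. Polynomially many digits suffice, by Cauchy's estimate and the bounds proved below.

\subsection*{Interpolation}

\begin{lemma}\label{lem:interp}
Let $0<\delta\leq R$, and let the nodes $z_1,\ldots,z_J$ lie in the disc $|z-a|\leq R$, with $|z_i-z_l|\geq|i-l|\delta/J$.

(i) A polynomial of degree less than $J$ that is bounded by $\epsilon$ at the nodes is bounded by $(11R/\delta)^J\epsilon$ on the disc.

(ii) If $F$ is analytic and bounded by $H$ on $|z-a|\leq5R$, then its interpolating polynomial is within $2^{-J}H$ of $F$ on the disc.
\end{lemma}

\begin{proof}
On the disc, the moduli of the Lagrange basis polynomials sum to at most
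\[
\left(\frac{2RJ}{\delta}\right)^{J-1}\sum_{i=1}^J\frac1{(i-1)!\,(J-i)!}=\left(\frac{4R}\delta\right)^{J-1}\frac{J^J}{J!}\leq\left(\frac{4eR}\delta\right)^J,
\]
which gives (i). By the Hermite--Genocchi formula, the error in (ii) is at most $(2R)^J$ times the maximum of $|F^{(J)}|/J!$ on the disc. Cauchy's estimate bounds this maximum by $H(4R)^{-J}$.
\end{proof}

\subsection*{A sector free of zeros}

\begin{lemma}\label{lem:saddle}
For each $A\geq1$ there is $\theta_0>0$ with the following property. Let $v$ be smooth and convex on $\mathbb R$, with $v(0)=v'(0)=0$ and $v''(0)=1$, and let it extend analytically to $|z|\leq1$ with $|v''|\leq A$ there. Let $q(x)=\alpha_1x+\alpha_2x^2/2$, where $-A\leq\alpha_1\leq A$, $0\leq\alpha_2\leq1$ and $v(x)\geq\alpha_2x^2/2$ on $\mathbb R$. Then, for all $n>0$ and real $|\theta|\leq\theta_0$,
\[
\left|\int_{-\infty}^\infty\exp[-n\{v(x)+\ii\theta q(x)\}]\,dx\right|\geq e^{-2An}.
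\]
\end{lemma}

\begin{proof}
Constants here depend only on $A$. Put $r_0=1/(20A)$. By Schwarz's lemma, $|v''(z)-1|\leq2A|z|\leq1/5$ for $|z|\leq2r_0$. Convexity then gives $v(x)\geq\frac25\min(x^2,r_0|x|)$ on $\mathbb R$.

Let $g=v+\ii\theta q$. For small $\theta_0$ we have $|g''-1|\leq1/4$ on $|z|\leq2r_0$, and $z\mapsto z-g'(z)$ is a contraction of the disc $|z|\leq2A|\theta|$. Its fixed point $z_0$ satisfies $g'(z_0)=0$ and $|g(z_0)|\leq|z_0|^2\leq1$. Replace the part $[-r_0,r_0]$ of the contour by the polygonal path through $-r_0$, $z_0-r_0$, $z_0+r_0$ and $r_0$.

On the middle segment, $|g(z_0+x)-g(z_0)-x^2/2|\leq x^2/8$, and so
\[
\big|e^{-n\{g(z_0+x)-g(z_0)\}}-e^{-nx^2/2}\big|\leq(nx^2/8)e^{-3nx^2/8}.
\]
The right-hand side has integral less than $0.2(2\pi/n)^{1/2}$. For small $\theta_0$, the real part of $g-g(z_0)$ is at least $r_0^2/4$ on the two short segments, and at least $r_0|x|/4$ on the real tails. These parts are exponentially small in $n$. Hence there is $n_0$ such that, for $n\geq n_0$, the integral in the lemma has modulus at least $e^{-n}n^{-1/2}\geq e^{-2n}$.

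For $n<n_0$, let $X$ have density proportional to $e^{-nv}$. Convexity and integration by parts give $E\{nv(X)\}\leq E\{nXv'(X)\}=1$. Since $|q|\leq C(1+v)$, we have $E|n\theta q(X)|\leq C\theta_0(n_0+1)$, which is at most $1/2$ after reducing $\theta_0$. The modulus is then at least $\frac12\int e^{-nv}\geq e^{-An/2}$.
\end{proof}

\begin{lemma}\label{lem:sector}
Consider the probit or complementary log-log link, and fix $\tau_0>0$. There are $\theta_0,C>0$ such that, for all $m$, $\eta\in\cH^m$, $Y$, $\tau\geq\tau_0$ and real $|\theta|\leq\theta_0$,
\[
\left|\int_{-\infty}^\infty p_Y(u)\exp\{-\tau(1+\ii\theta)u^2/2\}\,du\right|\geq e^{-C(m+\tau)}.
\]
\end{lemma}

\begin{proof}
Put $\ell_1=-\log h$ and $\ell_0=-\log(1-h)$. Both have positive second derivative, $\ell_1$ is decreasing and $\ell_0$ is increasing. Let $\chi(t)=1+|t|$ for the probit link and $\chi(t)=1+e^t$ for the complementary log-log link. We need two properties:

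(a) for real $t$, $\ell_y$ is analytic on $|z-t|\leq c/\chi(t)$, where $|\ell_y''(z)|\leq C\ell_y''(t)\leq C^2\chi(t)^2$;

(b) $\chi|\ell_1'|\leq C\ell_1''$ on $[\min\cH,\infty)$, and $\chi|\ell_0'|\leq C\ell_0''$ on $(-\infty,\max\cH]$.

By compactness, only the tails need checking. For the probit link, $\ell_0(t)=\ell_1(-t)$, $\ell_1'=-\rho$ and $\ell_1''(z)=\rho(z)\{z+\rho(z)\}$, where $\rho=\phi/\Phi$. In the strip $|\mathrm{Im}\,z|\leq1$, expansion \eqref{eq:mills} gives $\ell_1''(z)\to1$ as $\mathrm{Re}\,z\to-\infty$, while $\rho(z)\sim\phi(z)$ and $\ell_1''(z)\sim z\phi(z)$ as $\mathrm{Re}\,z\to\infty$. For the complementary log-log link, with $x=e^z$,
\[
\ell_0=x,\qquad\ell_1'=-\frac x{e^x-1},\qquad\ell_1''=\frac{x\{(x-1)e^x+1\}}{(e^x-1)^2}.
\]
Thus $\ell_1''\sim x/2$ as $x\to0$, and $\ell_1''\sim x^2e^{-x}$ as $\mathrm{Re}\,x\to\infty$. In both cases (a) and (b) follow.

Let $u_*$ minimize $V(u)=\sum_j\ell_{y_j}(\eta_j+u)+\tau u^2/2$. Put $\delta=c/\chi(u_*)$ with $c$ small, $n=\delta^2V''(u_*)$, and
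\[
v(x)=\frac{V(u_*+\delta x)-V(u_*)}n,\qquad q(x)=\frac{\tau\{(u_*+\delta x)^2-u_*^2\}}{2n}.
\]
The ratios $\chi(\eta_j+u_*)/\chi(u_*)$ are bounded above and below. So, by (a), $v$ satisfies the conditions of Lemma~\ref{lem:saddle} with a fixed $A$, and $n\leq C(m+\tau)$. The coefficient $\alpha_2=\tau/V''(u_*)$ satisfies $\alpha_2\leq v''$ on $\mathbb R$, as required.

It remains to bound $\alpha_1=\tau u_*/\{\delta V''(u_*)\}$. If $u_*\geq0$, then $V'(u_*)=0$ and (b) give
\[
\tau u_*\leq\sum_{j:y_j=1}|\ell_1'(\eta_j+u_*)|\leq CV''(u_*)/\chi(u_*).
\]
If $u_*<0$, the units with $y_j=0$ give the same bound for $\tau|u_*|$. Hence $|\alpha_1|\leq C$.

By Lemma~\ref{lem:saddle}, the modulus of the integral is at least $\delta\exp\{-V(u_*)-2An\}$. Finally, $\tau u_*^2/2\leq V(u_*)\leq V(0)\leq Cm$, which also gives $\delta\geq e^{-Cm}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
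\emph{Step 1: continuation to small $\sigma$.} With $s=\log\sigma$ and $\tau=e^{-2s}$,
\[
I=\frac{e^{-s}}{(2\pi)^{1/2}}\sum_Y\frac{\{\int p_Y'(u)e^{-\tau u^2/2}du\}^2}{\int p_Y(u)e^{-\tau u^2/2}du},\qquad\int|p_Y'|\leq m .
\]
Let $[s_-,s_+]$ correspond to $\cV$, and let $N$ be large. By Lemma~\ref{lem:sector}, there is a fixed $\delta\in(0,s_+-s_-]$ such that $I$ is analytic in $s$, and bounded by $H=\exp\{C(m+N^2)\}$, within distance $5\delta$ of $[-\log N,s_+]$.

Apply Lemma~\ref{lem:interp} with $R=\delta$. Values of $I$ at $O(L+\log H)$ equally spaced nodes in $[a,a+\delta]$, each correct to $O(L+\log H)$ digits, give a polynomial approximating $I$ to $L$ digits throughout $[a-\delta,a]$. Starting from $a=s_-$, we reach $-\log N$ in $O(\log N)$ steps. Each step multiplies the number of digits needed by a constant, so $N^{O(1)}(L+\log H)$ digits suffice initially. Thus $I(\sigma)$ is available for $1/N\leq\sigma\leq e^{s_+}$ in time $\poly(m,N,L)$.

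\emph{Step 2: differentiation at zero.} Since $h'$ is bounded on $|\mathrm{Im}\,z|\leq1$, we have $|p_Y(z)|\leq p_Y(0)e^{Cm|z|}$ there. Cauchy's estimate with radius $1/m$ gives, for real $u$,
\[
|p_Y^{(j)}(u)|\leq Cj!\,m^jp_Y(0)e^{Cm|u|}.
\]
Let $0\leq\sigma\leq c/m$ and $J>k$. Then $E\,p_Y(\sigma U)\geq p_Y(0)/2$. For $j\leq J$, the $j$th Taylor coefficients at $\sigma$ of $E\,p_Y(\sigma U)$ and $m^{-1}E\,p_Y'(\sigma U)$ have modulus at most $Cp_Y(0)(CmJ)^j$. Multiplying and dividing these series, and using $\sum_Yp_Y(0)=1$, we obtain a constant $C_1$ with
\[
|I^{(J)}(\sigma)|/J!\leq m^2(C_1mJ)^J.
\]

Put $\delta_1=1/(22C_1mJ)$, increasing $C_1$ so that $\delta_1\leq\min(c/m,e^{s_+})$. On $[0,\delta_1]$, the function $I$ is within $m^222^{-J}$ of its Taylor polynomial of degree $J-1$ at zero. Use Step 1 to evaluate $I$ at $i\delta_1/J$ $(i=1,\ldots,J)$ with error $22^{-J}$, and interpolate. By Lemma~\ref{lem:interp}(i), the result is within $2m^22^{-J}$ of the Taylor polynomial on $|z|\leq\delta_1$. Its $k$th derivative at zero therefore has error at most $2m^2k!\,\delta_1^{-k}2^{-J}$. This is below $2^{-L}$ for some $J=\poly(m,k,L)$.
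\end{proof}

\subsection*{Passage to the auxiliary model}

\begin{proof}[Proof of Proposition~\ref{prop:aux}]
\emph{Step 1: algebraic form of the derivative.} Put $d=k+2$. For $p=p_Y$ or $p=\tilde p_S$, differentiation under the expectation shows that
\[
\frac{\partial^k}{\partial\sigma^k}\frac{\{E\,p'(\sigma U)\}^2}{E\,p(\sigma U)}\bigg|_{\sigma=0}=p(0)R_k(\Lambda_1,\ldots,\Lambda_d),\qquad\Lambda_i=(\log p)^{(i)}(0).
\]
Here $R_k$ is a universal polynomial with integer coefficients. It is homogeneous of weight $d$ when $\Lambda_i$ has weight $i$.

Let $G(t)=\Phi(t)$ for the probit link and $G(t)=\exp(-e^t)$ for the complementary log-log link. The two response probabilities are then $G$ and $1-G$. Put $\rho=G'/G$ and $b=1/(1-G)$. The logarithmic derivatives of the two probabilities are $\rho$ and $\rho(1-b)$, and
\begin{equation}\label{eq:ode}
t'=1,\quad G'=\rho G,\quad b'=\rho(b^2-b),\quad
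\rho'=\begin{cases}-\rho(t+\rho)&\text{(probit)},\\ \rho&\text{(complementary log-log)}.\end{cases}
\end{equation}

Consequently $I^{(k)}(0)=\Psi(t,\rho,G)$, where the arguments are $m$-vectors with $t_j=\eta_j$, and $\Psi$ is an integer polynomial in the $t_j$, $\rho_j$, $G_j$ and $b_j$. It has degree at most $1$ in each $G_j$, at most $d$ in each $b_j$, and total degree at most $d$ in $(t,\rho)$. The moduli of its coefficients sum to at most $2^{\poly(m,k)}$. For the complementary log-log link, $t$ does not appear. For the probit link, each differentiation changes the degree in $(t,\rho)$ by $\pm1$, so the degree of every monomial of $\Psi$ has the parity of $d$.

Let $\Psi_d$ be the part of degree $d$ in $(t,\rho)$. It is obtained by keeping only those terms of \eqref{eq:ode} that raise the degree. That is, we set $t'=0$ and, for the complementary log-log link, $\rho'=0$. For both links, the modified equations have the solution $t=-c_j$, $\rho=c_j$, $G=B_je^{c_ju}$. Therefore, writing $\mathbf c=(c_j)$ and $B=(B_j)$,
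\begin{equation}\label{eq:top}
\tilde I^{(k)}(0)=\Psi_d(-\mathbf c,\mathbf c,B).
\end{equation}
In particular, $\tilde I^{(k)}(0)\prod_j(1-B_j)^d$ is an integer polynomial of degree at most $d+1$ in each $B_j$. It suffices to approximate \eqref{eq:top} to polynomially many digits and round.

\emph{Step 2: complex predictors.} Use the coordinate $\omega_j=-\eta_j$ for the probit link and $\omega_j=e^{\eta_j}$ for the complementary log-log link. Define
\[
\Xi(\omega)=\Psi\prod_j\{G_j(1-G_j)\}^d .
\]
This is a polynomial in the $\omega_j$, $\phi(\omega_j)$ and $\Phi(-\omega_j)$, or in the $\omega_j$ and $e^{-\omega_j}$. It is therefore entire, and bounded by $2^{\poly(m,k,\Omega)}$ when $\max_j|\omega_j|\leq\Omega$.

Let $\omega^0$ correspond to the centre of $\cH^m$. Write a target point with $\max_j|\omega_j|\leq\Omega$, where $\Omega\geq1$, as $\omega^0+a_1+\ii a_2$ with real vectors $a_1,a_2$. Proposition~\ref{prop:zero} supplies $\Xi(\omega^0+s_1a_1+s_2a_2)$ for real $s_1,s_2\in[0,c/\Omega]$. Apply Lemma~\ref{lem:interp} with $R=1$, first in $s_1$ and then in $s_2$, to reach $(s_1,s_2)=(1,\ii)$. This takes time $\poly(m,k,\Omega,L)$ for $L$ digits. We can thus evaluate $\Psi$ at any such complex point at which every $|G_j|\geq3/2$.

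\emph{Step 3: the complementary log-log link.} For $n=0,\ldots,d$, take $\omega_j=-\log B_j-2\pi\ii nc_j$. Then $G_j=B_j$ and $\rho_j=\log B_j+2\pi\ii nc_j$. So $\Psi$ is a polynomial in $n$ of degree at most $d$, in which $n^d$ has coefficient $(2\pi\ii)^d\tilde I^{(k)}(0)$. A $d$th finite difference completes the proof for this link.

\emph{Step 4: the probit link.} For $\mathrm{Re}\,\omega>0$ we have $\Phi(-\omega)=\phi(\omega)\mu(\omega)/\omega$, where $\mu(\omega)=\omega\int_0^\infty e^{-\omega x-x^2/2}dx$. Taylor's theorem for $e^{-x^2/2}$ gives
\begin{equation}\label{eq:mills}
\bigg|\mu(\omega)-\sum_{i=0}^{J-1}\frac{(-1)^i(2i-1)!!}{\omega^{2i}}\bigg|\leq2\left(\frac{8J}{|\omega|^2}\right)^J\qquad(|\arg\omega|\leq\pi/3).
\end{equation}
For positive integers $n$ and $l$, define, using principal branches,
\begin{gather*}
\lambda=(4\pi\ii n)^{1/2},\qquad\epsilon=\lambda^{-2},\qquad s=\epsilon\,[2\pi\ii l-\log\{(2\pi)^{1/2}\lambda\}],\\
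\gamma_j=\{c_j^2-2\epsilon\log(c_jB_j)+2s\}^{1/2},\qquad\omega_j=\lambda\gamma_j .
\end{gather*}
Since $nc_j^2+l$ is an integer, $\phi(\omega_j)=\lambda c_jB_j$. Writing $\mu_j=\mu(\omega_j)$, we obtain
\[
t_j=-\lambda\gamma_j,\qquad\rho_j=\lambda\gamma_j/\mu_j,\qquad G_j=c_jB_j\mu_j/\gamma_j .
\]

By the parity property, $\lambda^{-d}\Psi$ is a rational function of $\epsilon$, the $\gamma_j$ and the $\mu_j$. Suppose that $|\epsilon|\leq1$ and that all $\gamma_j/c_j$ and $\mu_j$ are within $1/10$ of $1$. Then $|G_j|\geq3/2$, and this function and its first derivatives are bounded by some $D$, where $\log D$ is polynomial in the quantities listed in the proposition.

Replace each $\mu_j$ by the truncated series in \eqref{eq:mills}, with $\omega_j^{-2}=\epsilon/\gamma_j^2$. This gives a function $F(\epsilon,s)$, in which we now treat $\epsilon$ and $s$ as free variables. There is an integer $P=O\{\max_j\log(c_jB_j)\}$ such that, for every $J$, $F$ is analytic and bounded by $D$ on
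\[
|\epsilon|\leq1/(PJ),\qquad|s|\leq1/P.
\]
By \eqref{eq:top}, $F(0,0)=\tilde I^{(k)}(0)$. Let $F_J$ be the Taylor polynomial of $F$ of degree $J-1$ in each variable.

Put $N=2000P$, take $J\geq\log N$, and use the $J^2$ points given by $n=N(J+i)$ and $1\leq i,l\leq J$. At these points,
\[
|\epsilon|\leq1/(4\pi NJ),\qquad|s|\leq4\pi J|\epsilon|\leq1/N,\qquad|\arg\omega_j|\leq\pi/3,
\]
and the bound in \eqref{eq:mills} is at most $2N^{-J}$. Hence $\lambda^{-d}\Psi$ is within $CmD(P/N)^J$ of $F_J(\epsilon,s)$. Since $|\omega_j|\leq Cc_j(NJ)^{1/2}$, Step 2 gives $\lambda^{-d}\Psi$ to the same accuracy in polynomial time.

For each $n$, interpolate over $l$ to reach $s=0$. Lemma~\ref{lem:interp}(i) applies with $R=4\pi J|\epsilon|$ and $\delta=R/2$. Then interpolate over $n$ to reach $\epsilon=0$, with $R=1/(4\pi NJ)$ and $\delta=R/4$. These operations reproduce $F_J$ exactly and multiply errors by at most $22^J44^J$. We obtain $F(0,0)$ with error at most $CmD2^{-J}$, so a polynomially large $J$ suffices.
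\end{proof}

\subsection*{Counting independent sets}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
\emph{Step 1: choice of slopes.} For vertices $i=1,\ldots,\nu$, put $g_i=2\nu i^2+i$. For $i\neq j$, the sum $g_i+g_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. Let
\[
R=1+2\sum_ig_i+2\sum_{ij\in\cE}(g_i+g_j),\qquad M=(\nu+3)R.
\]
Give the unit for vertex $i$ the slope $R+g_i$, and the unit for edge $ij$ the slope $(\nu+1)R-g_i-g_j$. Call these units ordinary. For a set $A$ of them, let $c(A)$ be the sum of their slopes.

If $A$ has $k$ vertices and $l$ edges, then $c(A)$ differs from $\{k+(\nu+1)l\}R$ by less than $R/2$. So $c(A)$ determines $k$ and $l$. Moreover, $c(A)=M$ if and only if $A$ is a triple consisting of an edge and its two ends.

For a set $S$ of ordinary units, let $T(S)$ count the triples of this kind that are disjoint from $S$. Fix the set of vertices outside $S$, and sum $(-1)^{T(S)}$ over all choices of edges in $S$. The result is $2^{|\cE|}$ if those vertices form an independent set, and zero otherwise. It therefore suffices to find
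\begin{equation}\label{eq:moments}
\sum_{S:\,c(S)=s_*}T(S)^N\qquad(N=2,\ldots,|\cE|+1)
\end{equation}
for each of the polynomially many possible values $s_*$. Indeed, a Vandermonde system then gives the number of sets with $c(S)=s_*$ and each positive value of $T$. The value $s_*$ determines the number $k$ of vertices outside $S$, and the sets with $T=0$ are counted by subtraction from $\binom\nu k2^{|\cE|}$.

\emph{Step 2: a generating function.} Fix $s_*$ and $N$, and put $W=s_*+NM$ and $K=W^2$. In \eqref{eq:aux}, give each ordinary unit $B_j=w^{c_j}$. Add one further unit, with slope $K$ and $B_0=x$. After cancelling the factor $\prod_{j\in S}B_j$ in each term, $\tilde I$ is analytic in $(w,x,\sigma)$ near the origin. We study its coefficient of $x^n$ for $n\geq2$. Sets containing the extra unit give terms linear in $x$, and so do not contribute.

Let $S$ consist of ordinary units, with $c(S)=s$. Put $q=e^{\sigma^2/2}$, so that $E\,e^{a\sigma U}=q^{a^2}$, and define
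\[
\Theta(w)=\sum_A(-1)^{|A|}w^{c(A)}q^{c(A)^2},\qquad\dot\Theta(w)=w\Theta'(w),
\]
where $A$ ranges over sets of ordinary units disjoint from $S$. Use subscripts $0$ and $1$ for values at $w_0=wq^{2s}$ and $w_1=wq^{2s+2K}$. Expanding \eqref{eq:aux} gives
\[
E\,\tilde p_S(\sigma U)=w^s(D_0-xD_1),\qquad E\,\tilde p_S'(\sigma U)=w^s(E_0-xE_1),
\]
where
\[
D_0=q^{s^2}\Theta_0,\quad E_0=q^{s^2}(s\Theta_0+\dot\Theta_0),\quad D_1=q^{(K+s)^2}\Theta_1,\quad E_1=q^{(K+s)^2}\{(K+s)\Theta_1+\dot\Theta_1\}.
\]
For $n\geq2$, the coefficient of $x^n$ in $(E_0-xE_1)^2/(D_0-xD_1)$ is $(E_1D_0-E_0D_1)^2D_1^{n-2}D_0^{-n-1}$. So $S$ contributes $w^sq^{nK^2+2nKs+s^2}H_{S,n}$, where
\[
H_{S,n}=(K\Theta_0\Theta_1+\Theta_0\dot\Theta_1-\dot\Theta_0\Theta_1)^2\,\Theta_1^{n-2}\,\Theta_0^{-n-1}.
\]

Expand $H_{S,n}$ as a power series in independent variables $w_0$, $w_1$ and $q$. Each of its monomials $w_0^{a_0}w_1^{a_1}q^e$ has $0\leq e\leq(a_0+a_1)^2$, and contributes to $\tilde I$ a multiple of
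\begin{equation}\label{eq:monomial}
x^n\,w^{s+a_0+a_1}\,q^{nK^2+2K(ns+a_1)+e'},\qquad e'=s^2+2s(a_0+a_1)+e\leq(s+a_0+a_1)^2.
\end{equation}
In particular, the coefficient of $w^Wx^n$ in $\tilde I$ is a polynomial $\sum_i\alpha_iq^i$ of degree at most $(W+nK)^2$.

\emph{Step 3: computing this polynomial.} For each $k$, the function $\tilde I^{(k)}(0)\prod_j(1-B_j)^{k+2}$ is a polynomial in $(w,x)$ of degree $\poly(m,k)$. Proposition~\ref{prop:aux} gives its exact values at integers $w,x\geq2$, and interpolation gives its coefficients. Division of power series then gives the coefficient of $w^Wx^n$ in $\tilde I^{(k)}(0)$.

For $k=2l$, this coefficient equals $(2l-1)!!\sum_i\alpha_ii^l$. Taking $l=0,\ldots,(W+nK)^2$ gives a Vandermonde system for the $\alpha_i$. We carry this out for $n=W+1,\ldots,2W+1$. All degrees and bit lengths are $\poly(m)$.

\emph{Step 4: reading off the sums.} Consider \eqref{eq:monomial} with $s+a_0+a_1=W$. We have $0\leq e'<2K$ and $0\leq a_1<n$. So the exponent of $q$ determines $e'$, $s$ and $a_1$, and then $a_0$ and $e$. Choose
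\[
(s,a_0,a_1,e)=(s_*,0,NM,NM^2).
\]
At $w_0=0$ we have $\Theta_0=1$ and $\dot\Theta_0=0$. The corresponding $\alpha_i$ is therefore the coefficient of $w_1^{NM}q^{NM^2}$ in
\[
\sum_{S:\,c(S)=s_*}(K\Theta_1+\dot\Theta_1)^2\,\Theta_1^{n-2}.
\]
Since $\Theta_1-1$ is divisible by $w_1$, this coefficient is a polynomial in $n\geq2$ of degree at most $NM\leq W$. We know it at $W+1$ values of $n$, so we can evaluate it at $n=N$.

At $n=N$, it is a sum over $S$ and over lists $A_1,\ldots,A_N$ of sets disjoint from $S$, subject to
\[
\sum_ic(A_i)=NM,\qquad\sum_ic(A_i)^2=NM^2.
\]
Each list has weight $\{K+c(A_1)\}\{K+c(A_2)\}\prod_i(-1)^{|A_i|}$. The constraints give $\sum_i\{c(A_i)-M\}^2=0$, so every $A_i$ is one of the triples counted by $T(S)$. The coefficient is thus $(-1)^N(K+M)^2$ times \eqref{eq:moments}.
\end{proof}

\subsection*{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
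Part (i) follows from Proposition~\ref{prop:graph}. For part (ii), that proposition makes $\poly(m)$ calls to the subroutine, each with block size $m=\nu+|\cE|+1$ and with $L\leq m^{C_2}$ for a constant $C_2$. Take $c<\min(c_1,1/C_2)$, with $c_1$ as in Section~2.3. An algorithm with running time $O(2^{cm+L^c})$ would find the size of a largest independent set in time $2^{cm+o(m)}$. This contradicts the exponential time hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We compute $I(\sigma)$ for a block $\zeta$ using polynomially many comparisons. Write $M=M_\beta(\zeta)$, so that $M_{11}=I(\sigma)$. The entries of $M$ are $O(m)$, because the information in $Y$ is at most that in $(Y,u)$.

Let $\zeta_x$ be the block with all $m$ units at $x$. Then $M_\beta(\zeta_x)=I_xf(x)f^\T(x)$, where $c\leq I_x\leq Cm$; the lower bound is the information from one unit. The sum defining $I_x$ has only $m+1$ distinct terms, so $I_x$ can be found in polynomial time.

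The design with weight $w$ on $\zeta$ and $1-w$ on $\zeta_x$ has determinant
\begin{equation}\label{eq:det}
w^2|M|+w(1-w)I_x(M_{22}-2xM_{12}+x^2M_{11})=O(wm^2).
\end{equation}
Fix distinct rational points $x_0,x_1\in\cH$. The design with weights $1-s$ and $s$ on $\zeta_{x_0}$ and $\zeta_{x_1}$ has determinant $s(1-s)I_{x_0}I_{x_1}(x_1-x_0)^2$. As $s$ increases from $0$ to $1/2$, this increases from zero to at least a positive constant.

Hence, if $w\leq c/m^2$ with $c$ small, bisection on $s$ finds \eqref{eq:det} to $L$ digits in $O(L+\log m)$ comparisons. Using two weights $w$ and $w/2$ eliminates $|M|$, and three fixed values of $x$ then give $M_{11}$. Only $O(1+\log m)$ digits are lost. All blocks have size $m$, so both conclusions follow as in the proof of Theorem~\ref{thm:hard}.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, E. B. (1972). The numerical solution of a set of conditional estimation equations. \emph{J. R. Statist. Soc. B} 34, 42--54.

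Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

Bhattacharyya, A., Gayen, S., Meel, K. S., Myrisiotis, D., Pavan, A. \& Vinodchandran, N. V. (2023). On approximating total variation distance. In \emph{Proc. IJCAI 2023}.

Bouland, A., Fefferman, B., Nirkhe, C. \& Vazirani, U. (2019). On the complexity and verification of quantum random circuit sampling. \emph{Nature Phys.} 15, 159--163.

Breslow, N. E. \& Clayton, D. G. (1993). Approximate inference in generalized linear mixed models. \emph{J. Am. Statist. Assoc.} 88, 9--25.

Curticapean, R., Limaye, N. \& Srinivasan, S. (2022). On the VNP-hardness of some monomial symmetric polynomials. In \emph{Proc. FSTTCS 2022}.

Greengard, L. \& Strain, J. (1991). The fast Gauss transform. \emph{SIAM J. Sci. Statist. Comput.} 12, 79--94.

Impagliazzo, R., Paturi, R. \& Zane, F. (2001). Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 512--530.

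Krause, A. \& Guestrin, C. (2009). Optimal value of information in graphical models. \emph{J. Artif. Intell. Res.} 35, 557--591.

Provan, J. S. \& Ball, M. O. (1983). The complexity of counting cuts and of computing the probability that a graph is connected. \emph{SIAM J. Comput.} 12, 777--788.

Riviere, M.-K., Ueckert, S. \& Mentr\'e, F. (2016). An MCMC method for the evaluation of the Fisher information matrix for non-linear mixed effect models. \emph{Biostatistics} 17, 737--750.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.} 60, 901--915.

Ueckert, S. \& Mentr\'e, F. (2017). A new method for evaluation of the Fisher information matrix for discrete mixed effect models using Monte Carlo sampling and adaptive Gaussian quadrature. \emph{Comput. Statist. Data Anal.} 111, 203--219.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.} 8, 410--421.

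Waite, T. W. \& Woods, D. C. (2015). Designs for generalized linear models with random block effects via information matrix approximations. \emph{Biometrika} 102, 677--693. arXiv:1412.4355.

Woods, D. C. \& van de Ven, P. (2011). Blocked designs for experiments with correlated non-normal response. \emph{Technometrics} 53, 173--182.

}
\end{document}
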